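# One-dimensional self-organizing maps: a modified rule with an energy function and guaranteed ordering, and a lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a chain of neurons which learns from a positive Lipschitz density $P$ on $[0,1]$. The self-organizing feature map algorithm has no energy function in this setting, and it can be trapped in disordered metastable states. We construct a modified rule which, on ordered maps, averages the usual neighborhood function over the two neurons whose weights enclose the pattern. Its mean force, multiplied at each neuron $s$ by $P(w_s)$, is the negative gradient of a single explicit energy. For every non-increasing neighborhood function with $H(0)>H(2)$, however narrow, there is no disordered stationary state. Every initial map becomes ordered with probability one if the step widths are small enough and have a divergent sum. If, in addition, their squares are summable and $P^{-1/2}$ is convex, the map converges to the global minimum. A lower bound shows that the factor $P$ cannot be avoided for broad Gaussian neighborhoods. With any factor not proportional to $P$, and any choice of winner which preserves order, the worst-case error of every energy function grows linearly with the neighborhood width. With the factor $P$, the error on ordered maps stays bounded even for the original algorithm.

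## 1 Introduction

The self-organizing feature map (SOFM) algorithm (Kohonen 1982) represents data by the weights of neurons arranged in a network. Each pattern attracts the closest weight and, less strongly, the weights of that neuron's neighbors. The best understood case is a chain of neurons with scalar input. With a constant step width the chain becomes ordered with probability one (Cottrell and Fort 1987; Erwin et al. 1992a; Bouton and Pagès 1993; Flanagan 1996). With decreasing step widths an already ordered chain converges under a log-concavity condition on the input (Benaïm et al. 1998). These two results do not combine, because the mean dynamics can have stable disordered states (Erwin et al. 1992b; see also Cottrell et al. 1998).

Erwin et al. (1992a) proved that the mean force is not a gradient, even for uniform input and after multiplication by an integrating factor common to all neurons. Following Tolat (1990), they used one energy function per neuron instead. In their discussion they asked whether a self-organizing algorithm could be designed to descend a single potential. The main difficulty, they observed, is to guarantee that the descent leads from every disordered map to a minimizing one.

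Several algorithms based on a potential are now known. Kohonen (1991) and Claussen (2005) add correction terms derived from the distortion of Luttrell (1989). Heskes (1999) changes the definition of the winner and obtains an exact energy function. Soft versions were given by Graepel et al. (1997) and, recently, by Ubukata et al. (2026). For the batch algorithm with Heskes' winner, Cheng (1997) proved convergence, preservation of order under a condition on the neighborhood, and ordering from states with at most two distinct winners. To our knowledge, none of these algorithms has been proved to reach an ordered minimum from every initial state with a fixed narrow neighborhood.

We give a rule with this property for the one-dimensional case. Its energy is quadratic in the input density, and its integrating factor differs from neuron to neuron. The rule responds to the intervals between weights rather than to Voronoi cells. Van Hulle (1997) used such intervals earlier, in a sign rule for forming equiprobable maps.

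Section 2 defines the rule, and Sect. 3 states the ordering theorem. Section 4 presents the energy function, applies it to the original algorithm, and gives the lower bound. Section 5 discusses the scope of the results. The longer proofs are in three appendices.

## 2 The algorithms

A *state* of a chain of $N\ge2$ neurons is a vector $w\in[0,1]^N$. It is *ordered* if $0<w_1<\dots<w_N<1$, or if this holds after reversing the chain. Patterns $v$ are drawn independently from a density $P$. **Throughout, $P$ is positive and Lipschitz continuous on $[0,1]$.**

The SOFM algorithm selects as winner the neuron $r$ whose weight is closest to $v$, and sets

$$w_s(t+1)=w_s(t)+\epsilon_t\,h(r,s)\,[v-w_s(t)],\qquad h(r,s)=H(|r-s|). \tag{1}$$

The step widths $\epsilon_t$ are deterministic. We always assume

$$1\ge H(0)\ge H(1)\ge\dots\ge H(N)\ge0,\qquad H(0)>H(2). \tag{2}$$

This includes Gaussians of every width and the nearest-neighbor step function.

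To define the modified rule, put

$$G(n)=\tfrac12[H(n)+H(n+1)]\ \ (0\le n<N),\quad G(N)=0,\quad \kappa_k=G(k-1)-G(k)\ \ (1\le k\le N). \tag{3}$$

Then $\kappa_k\ge0$, $\kappa_1>0$ and $\sum_{k>n}\kappa_k=G(n)$.

Number the chain so that initially $w_1\le w_N$. For small step widths the rule preserves this inequality (Lemma 1), so the numbering never has to be changed. Extend the state by a fixed *frame*,

$$w_j=0\quad(j\le0),\qquad w_j=1\quad(j>N). \tag{4}$$

A *window* is a set $I=\{i,\dots,i+k\}$ with $1\le k\le N$ which meets $\{1,\dots,N\}$. Its strength is $\kappa_I=\kappa_k$. Let $l(I)$ be the index of its lowest weight and $u(I)$ that of its highest. In case of ties, take the smallest index for $l(I)$ and the largest for $u(I)$. The window is *active* if $w_{l(I)}<v<w_{u(I)}$.

**Definition 1.** In the *window rule*, every active window moves its two extreme weights towards the pattern. That is, for $1\le s\le N$,

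$$w_s(t+1)=w_s(t)+\epsilon_t\lambda_s\,[v-w_s(t)],\qquad \lambda_s=\sum_{I\text{ active},\ s\in\{l(I),u(I)\}}\kappa_I . \tag{5}$$

The gains $\lambda_s$ are found by comparisons alone. They require no knowledge of $P$, and the frame values could equally be taken to be $\mp\infty$. They satisfy $0\le\lambda_s\le\Lambda$, where $\Lambda=\sum_k(k+1)\kappa_k$.

Suppose that the weights are non-decreasing and that $w_j<v<w_{j+1}$, with $0\le j\le N$. A neuron $s\le j$ is then moved by the windows $\{s,\dots,s+k\}$ with $k>j-s$, so $\lambda_s=G(j-s)$. Likewise $\lambda_s=G(s-j-1)$ for $s>j$. In both cases

$$\lambda_s=\tfrac12[h(j,s)+h(j+1,s)]. \tag{6}$$

On ordered maps, therefore, (1) chooses the closer of the two neurons enclosing the pattern, while (5) averages over both.

We write $V_s(w)=\int_0^1\lambda_s\,(v-w_s)P(v)\,dv$ for the mean force of the window rule, and $V^K_s(w)$ for the corresponding force of (1). A state is *stationary* for a rule if that rule's mean force vanishes.

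## 3 Convergence to ordered configurations

Ordering proofs for (1) construct a special sequence of patterns which orders the chain. For small step widths such a sequence may be very improbable. Under the window rule it is the mean force which orders the chain, and the step widths may tend to zero. We denote expectations by $\langle\cdot\rangle$.

**Theorem 1.** *Let $P$ be positive and Lipschitz, and let $H$ satisfy (2). There are constants $\epsilon_0>0$ and $C<\infty$, depending only on $N$, $H$ and $P$, with the following property. For every initial state and all step widths $0<\epsilon_t\le\epsilon_0$, the first time $\tau$ at which the window rule produces an ordered state satisfies*

$$\Big\langle\sum_{t<\tau}\epsilon_t\Big\rangle\le C. \tag{7}$$

*If $\sum_t\epsilon_t=\infty$, then with probability one $\tau$ is finite and the map stays ordered from time $\tau$ on. For a constant step width $\epsilon$, $\langle\tau\rangle\le C/\epsilon$.*

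The order $1/\epsilon$ is best possible, since no weight moves by more than $\Lambda\epsilon$ in one step. The proof, in Appendix A, rests on the energy function of the next section.

## 4 Energy functions

### 4.1 The energy of the window rule

For $a,b\in[0,1]$ define

$$Q(a,b)=\iint_{a<x<y<b}(y-x)P(x)P(y)\,dx\,dy, \tag{8}$$

so that $Q=0$ for $a\ge b$. The energy of a state is

$$E(w)=\sum_I\kappa_I\,Q\big(\min_{j\in I}w_j,\ \max_{j\in I}w_j\big). \tag{9}$$

We regard $E$ and $V$ as defined on the whole cube $[0,1]^N$, with the frame (4).

**Theorem 2.** *Let $P$ be positive and Lipschitz, and let $H$ satisfy (2).*

*(a) At every state with distinct weights in $(0,1)$,*

$$\partial E/\partial w_s=-P(w_s)\,V_s(w),\qquad s=1,\dots,N. \tag{10}$$

*(b) Every local minimum of $E$, and every stationary state of the window rule, satisfies $0<w_1<\dots<w_N<1$.*

*(c) Suppose that $P^{-1/2}$ is convex. On the set in (b), $E$ is a strictly convex function of the variables $\alpha_s=\int_0^{w_s}P$. There is exactly one stationary state $w^*$, and it is the unique global minimum of $E$. If $0<\epsilon_t\le\epsilon_0$, $\sum\epsilon_t=\infty$ and $\sum\epsilon_t^2<\infty$, the window rule converges to $w^*$ with probability one from every initial state.*

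*Proof of (a).* The function $Q$ is continuously differentiable. For $a\le b$,

$$\frac{\partial Q}{\partial a}=-P(a)\int_a^b(v-a)P(v)\,dv,\qquad \frac{\partial Q}{\partial b}=-P(b)\int_a^b(v-b)P(v)\,dv. \tag{11}$$

Given any state $w$, freeze the indices $l(I)$ and $u(I)$ at their values for $w$, and put $e_w(z)=\sum_I\kappa_IQ(z_{l(I)},z_{u(I)})$. Since $Q$ is non-increasing in $a$ and non-decreasing in $b$, we have $e_w\le E$. Comparing (11) with (5) gives

$$e_w\le E,\qquad e_w(w)=E(w),\qquad \frac{\partial e_w}{\partial z_s}(w)=-P(w_s)V_s(w). \tag{12}$$

If the weights are distinct and lie in $(0,1)$, then $E=e_w$ near $w$. ∎

Parts (b) and (c) are proved in Appendices A and B. The hypothesis in (c) holds whenever $P$ is log-concave. It also holds for other densities, such as a Cauchy density restricted to $[0,1]$.

In the coordinates $y_s=\int_0^{w_s}\sqrt P$, (10) turns the mean dynamics $\dot w=V(w)$ into the ordinary gradient flow $\dot y=-\nabla_yE$. For uniform input no change of coordinates is needed, and

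$$E(w)=\tfrac16\sum_I\kappa_I\big(\max_Iw-\min_Iw\big)^3 .$$

A sum of cubed gaps between adjacent weights is familiar from scalar quantization (see Caglioti et al. 2015). Here the gaps are measured along the chain and over all ranges $k$.

As a formal check, which is not used below, consider a slowly varying ordered map. Then (9) is approximately a multiple of $\int P(w)^2w'(s)^3\,ds$. The extremals of this integral satisfy $1/w'\propto P^{2/3}$, which is the magnification law of Ritter and Schulten (1986).

### 4.2 Consequences for the original algorithm

Let $w$ be ordered, let $w_j<v<w_{j+1}$, and let $r\in\{j,j+1\}$. By (6) and telescoping,

$$\sum_{s=1}^N|h(r,s)-\lambda_s|=\tfrac12[H(0)-H(j)]+\tfrac12[H(0)-H(N-j)]\le1. \tag{13}$$

The winner in (1) is such an $r$. Hence $E$ describes the original algorithm up to an error independent of the length of the chain and the width of the neighborhood.

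**Corollary 1.** *Under the assumptions of Theorem 2, every state with $0<w_1<\dots<w_N<1$ satisfies*

$$\sum_{s=1}^N\Big|V_s^K(w)+\frac1{P(w_s)}\frac{\partial E}{\partial w_s}\Big|\le1. \tag{14}$$

*If $P^{-1/2}$ is convex and such a state is stationary for (1), then $E(w)\le\min E+1$, where*

$$\min E\ge\frac{(\min P)^2}{24N^2}\sum_kk^3\kappa_k .$$

*Proof.* Integrating (13), with $|v-w_s|\le1$, gives $\sum_s|V^K_s-V_s|\le1$. This is (14).

By (10), $\partial E/\partial\alpha_s=-V_s$. If $V^K(w)=0$, convexity therefore gives

$$E(w)-E(w^*)\le\sum_s|V_s(w)|\,|\alpha_s-\alpha_s^*|\le1 .$$

Finally, $Q(a,b)\ge(\min P)^2(b-a)^3/6$. For each $k$ there are $N+k\le2N$ windows, and their ranges $w^*_{i+k}-w^*_i$ sum to $k$. By Jensen's inequality the cubes of the ranges sum to at least $k^3/(4N^2)$. ∎

Consider the Gaussian $H(k)=\exp(-k^2/\sigma^2)$ with $40\le\sigma\le N$. Then

$$\sum_{\sigma/4\le k\le\sigma/2}\kappa_k\ \ge\ H(\lceil\sigma/4\rceil)-H(\lfloor\sigma/2\rfloor)\ \ge\ e^{-0.275^2}-e^{-0.475^2}>\tfrac18 . \tag{15}$$

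For a fixed $P$ with $P^{-1/2}$ convex, the ordered stationary states of (1) thus minimize $E$ up to a factor $1+O(N^2/\sigma^3)$. This factor tends to one when $\sigma/N^{2/3}\to\infty$.

### 4.3 Lower bounds

Theorem 2 departs from a plain gradient description of (1) in two ways on ordered maps. It replaces the closest neuron by the two enclosing ones, and it introduces the factor $P(w_s)$. We first show that factors of this kind do not suffice if the closest neuron is kept.

**Proposition 1.** *Let $N\ge4$ and $H(N-2)>H(N-1)$. There is no non-empty open set of ordered states on which $\partial\Phi/\partial w_s=-\mu_s(w_s)V^K_s$ for all $s$, with $\Phi$ continuously differentiable and $\mu_1,\dots,\mu_N$ positive continuous functions of one variable.*

Next we ask whether a different choice of winner could remove the factor. A *winner rule* selects $r\in\{0,\dots,N+1\}$ with measurable probabilities $\pi_r(v,w)$, and then applies (1) with a fixed $\epsilon\in(0,1)$. The probabilities may be tailored to $P$, $H$ and $\epsilon$. The mean force is

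$$U_s(w)=\int_0^1\sum_r\pi_r(v,w)\,h(r,s)(v-w_s)P(v)\,dv .$$

Let $\mathcal O=\{0<w_1<\dots<w_N<1\}$. The rule *preserves order* if one step from any state of $\mathcal O$ stays in $\mathcal O$ with probability one. The original algorithm preserves order. So does a fair coin toss between the two enclosing neurons, for which $U=V$.

For a continuous function $\mu:[0,1]\to(0,1]$ put

$$D(\mu,P)=\max_{0\le a\le b\le1}\Big|\int_a^b\!\!\int_a^b(v-x)\mu(x)P(v)\,dx\,dv\Big|,\qquad M=\sum_{k=1}^{N-1}\min(k,N-k)\,\kappa_k .$$

The number $M$ measures the width of the neighborhood.

**Theorem 3.** *Let $N\ge4$, and let $H$ satisfy (2) and be strictly decreasing on $\{0,\dots,N\}$. For every winner rule which preserves order, every continuous $\mu:[0,1]\to(0,1]$, and every locally Lipschitz function $\Phi$ on $\mathcal O$,*

$$\operatorname*{ess\,sup}_{w\in\mathcal O}\ \sum_{s=1}^N\Big|\mu(w_s)U_s(w)+\frac{\partial\Phi}{\partial w_s}\Big|\ \ge\ \tfrac13M\,D(\mu,P)-1. \tag{16}$$

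*Moreover, $D(\mu,P)=0$ if and only if $\mu$ is proportional to $P$.*

Both results are proved in Appendix C.

For the Gaussians of (15) we have $M\ge\sigma/32$, while $\sum_s|U_s|\le1+\sqrt\pi\,\sigma$. Fix a factor $\mu$ which is not proportional to $P$, and let $\sigma$ grow. By (16), the best energy function then improves on $\Phi=0$ by at most a constant factor in the worst case. For $\mu=P/\max P$, in contrast, the function $E/\max P$ has error at most $1$ for the original algorithm and error zero for the coin toss.

The case $\mu=1$ has two consequences. First, Erwin et al. (1992a) regarded Luttrell's distortion as an approximate energy for ordered maps with broad neighborhoods. Rynkiewicz (2006) showed that the stationary states of (1) need not minimize it exactly. For non-uniform $P$, (16) shows that no function is an asymptotically accurate energy uniformly over the ordered maps.

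Second, a winner rule with an exact energy function cannot preserve order once $M\,D(1,P)>3$. This applies to Heskes' choice of the neuron $r$ minimizing $\sum_sh(r,s)(v-w_s)^2$.

## 5 Summary and discussion

For a chain with a positive Lipschitz input density, the window rule descends a single energy function and has no disordered stationary states. With sufficiently small steps of divergent sum it orders every initial map, and the neighborhood never has to be broad. When $P^{-1/2}$ is convex and the steps are also square-summable, it reaches the global minimum. This answers the design question of Erwin et al. (1992a) in one dimension. In their case of uniform input, the descent is an ordinary stochastic gradient descent.

The window rule is close to the original algorithm only on ordered maps. On a folded map, every part of the chain which passes over the pattern responds. The neurons near the ends also use one global piece of information, the sign of $w_N-w_1$. Theorem 1 therefore makes no claim about the ordering phase of (1).

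We have not estimated how $\epsilon_0$ and $C$ depend on $N$, and we do not claim that the ordered minimum is unique for general $P$. The lower bound (16) is a worst-case statement, and its proof uses ordered maps whose weights form two tight clusters. All the arguments use the order of the real line. We do not know whether there is a comparable construction for higher-dimensional input.

## Appendix A: proof of ordering

We ignore the null event that a pattern coincides with a weight or a frame value.

**Lemma 1.** *If $\epsilon\Lambda<1$, a step of (5) preserves the cube, the inequality $w_1\le w_N$, and the set $\mathcal O$.*

*Proof.* Write $w'$ for the new state. Then $v-w_s'=(1-\epsilon\lambda_s)(v-w_s)$, with a factor in $(0,1]$. So no weight reaches or passes $v$, and both $[0,1]$ and $(0,1)$ are preserved.

A weak or strict inequality between weights $w_s\le w_{s'}$ survives if $v$ lies between them. It also survives if $v$ lies above both and $\lambda_s\le\lambda_{s'}$, or below both and $\lambda_s\ge\lambda_{s'}$. On $\mathcal O$ these conditions follow from (6).

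Now let $w_1\le w_N<v<1$. Neuron $1$ can be moved only as the lowest element of a window, and such a window cannot contain the index $0$. Hence $\lambda_1\le\sum_k\kappa_k$. Every window $\{N,\dots,N+k\}$ is active and has lowest element $N$, so $\lambda_N\ge\sum_k\kappa_k$. The case $v<w_1\le w_N$ is symmetric. ∎

On non-decreasing states, $E$ equals the continuously differentiable function $\sum\kappa_kQ(w_i,w_{i+k})$, summed over the windows $\{i,\dots,i+k\}$. Its partial derivatives there are $-P(w_s)V_s$, where

$$V_s=\sum_{k=1}^N\kappa_k\,[\varphi(w_s,w_{s+k})+\varphi(w_s,w_{s-k})],\qquad \varphi(a,b)=\int_a^b|v-a|P(v)\,dv. \tag{17}$$

The integral is oriented, so $\varphi(a,a)=0$ and $\varphi$ is strictly increasing in $b$.

**Lemma 2.** *For every state $w\notin\mathcal O$ there are a vector $d$ and a number $c>0$ such that, for all small $\theta>0$, $w+\theta d$ is a state and $E(w+\theta d)\le E(w)-c\theta$.*

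*Proof.* There are two cases.

1. *The weights are not non-decreasing.* Let $q$ be the least index with $w_q>w_{q+1}$, and put $a=w_q>0$. Let $p\le q$ be the least index with $w_p=a$. Then $1\le p\le q<N$, the weights in the block $B=\{p,\dots,q\}$ all equal $a$, and $w_{p-1},w_{q+1}<a$. Lower all weights in $B$ by $\theta$.

   A window contained in $B$ still contributes zero. Any other window meeting $B$ contains $p-1$ or $q+1$. For small $\theta$ its minimum is unchanged and its maximum does not increase. Thus no term of (9) increases. The term of the window $\{q,q+1\}$ decreases at a positive rate, by (11) and $\kappa_1>0$.

2. *The weights are non-decreasing, and $w_j=w_{j+1}=a$ for some $0\le j\le N$.* If $a=0$, let $q\in\{1,\dots,N\}$ be the last index with $w_q=0$. By (17), $V_q\ge\kappa_1\varphi(0,w_{q+1})>0$, so raising $w_q$ lowers $E$ at a positive rate. The case $a=1$ is symmetric.

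   If $0<a<1$, let $p<q$ be the first and last indices with weight $a$. Comparing (17) term by term, and using $w_{p+1}=a$, gives
   $$V_q-V_p\ge\kappa_1\varphi(a,w_{q+1})>0 .$$
   Raise $w_q$ and lower $w_p$ by $\theta$. The weights stay non-decreasing, and $E$ changes at the rate $-P(a)(V_q-V_p)<0$. ∎

*Proof of Theorem 2(b).* By Lemma 2, a state outside $\mathcal O$ is not a local minimum. By (12), $e_w$ also has a negative derivative in the direction $d$, so $V(w)\ne0$. ∎

Since $E$ is not differentiable everywhere, we pass to its Moreau envelope. This way of analyzing a stochastic descent is due to Davis and Drusvyatskiy (2019). We give the argument in full.

Regard all functions as functions of $y_s=\int_0^{w_s}\sqrt P$. These coordinates range over a cube $K$, and the change of coordinates is Lipschitz in both directions. There are only finitely many functions $e_w$. By (11) and the assumptions on $P$, their gradients with respect to $y$ have a common Lipschitz constant $L>0$ on $K$. Define

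$$F(y)=\min_{z\in K}\big[E(z)+L\|z-y\|^2\big],\qquad \Delta(y)=E(y)-F(y).$$

Both functions are continuous and non-negative. If $E$ decreases at a linear rate along some Lipschitz path leaving $y$, then $\Delta(y)>0$. By Lemma 2 and (10), $\Delta$ can therefore vanish only at stationary states in $\mathcal O$.

**Lemma 3.** *There is a constant $C_1>0$ such that a step of (5) from $y$ to $y'$, with $\epsilon\Lambda<1$, satisfies*

$$\langle F(y')\rangle\le F(y)-2L\epsilon\,\Delta(y)+C_1\epsilon^2. \tag{18}$$

*Proof.* Let $w$ be the state with coordinates $y$, let $g=\nabla_ye_w(y)$, and let $z$ attain the minimum defining $F(y)$. By (12),

$$E(z)\ge e_w(z)\ge E(y)+g\cdot(z-y)-\tfrac L2\|z-y\|^2 .$$

Adding $L\|z-y\|^2$ shows that $g\cdot(y-z)\ge\Delta(y)$.

Since $\sqrt P$ is Lipschitz, $y_s'-y_s=\epsilon\sqrt{P(w_s)}\,\lambda_s(v-w_s)+O(\epsilon^2)$, uniformly in $v$ and $w$. So $\|y'-y\|=O(\epsilon)$, and (12) gives $\langle y'-y\rangle=-\epsilon g+O(\epsilon^2)$. Finally,

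$$F(y')\le E(z)+L\|z-y'\|^2=F(y)+2L(y-z)\cdot(y'-y)+L\|y'-y\|^2 .$$

Taking expectations gives (18). ∎

*Proof of Theorem 1.* The states outside $\mathcal O$ form a compact set, on which $\Delta\ge\delta$ for some $\delta>0$. Choose $\epsilon_0$ with $\epsilon_0\Lambda<1$ and $C_1\epsilon_0\le L\delta$. Before time $\tau$, the conditional mean increment of $F$ is at most $-L\delta\epsilon_t$, by (18). Since $F\ge0$, summing up to time $\min(\tau,T)$ gives

$$L\delta\,\Big\langle\sum_{t<\min(\tau,T)}\epsilon_t\Big\rangle\le F(y(0))\le\max E .$$

Letting $T\to\infty$ proves (7). The remaining assertions follow from (7) and Lemma 1. ∎

## Appendix B: convexity and convergence to the minimum

We prove Theorem 2(c). For $a<b$ let $\alpha=\int_0^aP$ and $\beta=\int_0^bP$. By (11),

$$\frac{\partial Q}{\partial\alpha}=-\int_a^b(v-a)P(v)\,dv,\qquad\frac{\partial Q}{\partial\beta}=\int_a^b(b-v)P(v)\,dv .$$

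The Hessian of $Q$ with respect to $(\alpha,\beta)$ is therefore

$$\begin{pmatrix}(\beta-\alpha)/P(a)&-(b-a)\\-(b-a)&(\beta-\alpha)/P(b)\end{pmatrix}. \tag{19}$$

Let $f$ be the affine function which agrees with $P^{-1/2}$ at $a$ and $b$. By convexity, $P\ge f^{-2}$ on $[a,b]$. Hence

$$\beta-\alpha\ge\int_a^bf(v)^{-2}\,dv=\frac{b-a}{f(a)f(b)}=(b-a)\sqrt{P(a)P(b)} .$$

Thus (19) is positive semidefinite, with positive diagonal entries.

On $\mathcal O$, the Hessian form of $E$ in the variables $\alpha_s$ is a sum of the forms (19) with coefficients $\kappa_I$. Suppose that it vanishes on a vector $\xi$, extended by zero on the frame. Then each term vanishes. As $\kappa_1>0$, the window $\{0,1\}$ gives $\xi_1=0$. The windows $\{1,2\},\{2,3\},\dots$ then give $\xi_2=\xi_3=\dots=0$. So the Hessian is positive definite.

The set $\mathcal O$ is convex in the variables $\alpha_s$, so it contains at most one critical point of $E$. The continuous function $E$ attains its minimum on the cube. By part (b), all minima and all stationary states lie in $\mathcal O$. By (10) they all equal a single state $w^*$.

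It remains to prove convergence. By (18), $F(y(t))+C_1\sum_{n\ge t}\epsilon_n^2$ is a non-negative supermartingale, so $F(y(t))$ converges with probability one. Summing (18) also gives $\langle\sum_t\epsilon_t\Delta(y(t))\rangle<\infty$. Since $\sum\epsilon_t=\infty$, with probability one $\Delta(y(t))\to0$ along a subsequence.

The only possible zero of $\Delta$ is the point $y^*$ corresponding to $w^*$, so this subsequence converges to $y^*$. Consequently $F(y(t))\to F(y^*)=\min E$. By its definition, $F$ takes the value $\min E$ only at $y^*$. Compactness of $K$ now gives $y(t)\to y^*$. ∎

## Appendix C: proof of the lower bounds

*Proof of Proposition 1.* After reversing the chain if necessary, we may work in an open box contained in $\mathcal O$. Put $m=(w_1+w_2)/2$, $m'=(w_{N-1}+w_N)/2$ and $c=\frac12[H(N-2)-H(N-1)]>0$. The force $V^K_1$ depends on $w_N$ only through the cell border $m'$, and $V_N^K$ depends on $w_1$ only through $m$. Therefore

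$$\frac{\partial V^K_1}{\partial w_N}=c\,(m'-w_1)P(m'),\qquad\frac{\partial V^K_N}{\partial w_1}=c\,(w_N-m)P(m).$$

The two corresponding mixed derivatives of $\Phi$ exist and are continuous, so they are equal:

$$\mu_1(w_1)(m'-w_1)P(m')=\mu_N(w_N)(w_N-m)P(m).$$

For $N\ge4$ the right side does not involve $w_{N-1}$. Hence $(m'-w_1)P(m')$ is constant in $m'$ on an interval, for every $w_1$ in another interval. Subtracting this expression for two values of $w_1$ shows that $P$ is constant on the first interval. But then $(m'-w_1)P(m')$ is strictly increasing there, a contradiction. ∎

*Proof of Theorem 3.* Denote the left side of (16) by $R$, and assume that it is finite. Put $j=\lfloor N/2\rfloor$, and split the chain into the clusters $\{1,\dots,j\}$ and $\{j+1,\dots,N\}$. Each contains at least two neurons. Let $w(a,b)$ be the state with value $a$ on the first cluster and $b$ on the second.

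Fix $0<a_0<b_0<1$ and $0<\eta<1-b_0$. We consider the states

$$w(a,b)+\theta\in\mathcal O,\qquad a_0\le a\le b\le b_0,\quad 0<\theta_1<\dots<\theta_N<\eta. \tag{20}$$

*Step 1: preservation of order constrains the winner.* Let $\gamma=\min_{0\le k<N}[H(k)-H(k+1)]>0$. Suppose that $v$ is at distance more than $\eta+\eta/(\epsilon\gamma)$ from both $a$ and $b$. For $s$ and $s+1$ in the same cluster, an update with winner $r$ gives

$$w'_{s+1}-w'_s=[1-\epsilon h(r,s+1)](w_{s+1}-w_s)+\epsilon\,[h(r,s+1)-h(r,s)](v-w_s).$$

The first term is less than $\eta$, and the second exceeds $\eta$ in absolute value. Order is preserved only if the second term is positive. This requires $r\ge s+1$ when $v$ lies above the cluster, and $r\le s$ when $v$ lies below it.

Thus, with probability one,

- $r\in\{0,1\}$ if $v$ lies below both clusters;
- $r\in\{j,j+1\}$ if $v$ lies between them;
- $r\in\{N,N+1\}$ if $v$ lies above both.

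In every case the winner is one of the two indices enclosing $v$, and (13) applies. The excluded patterns have probability $O(\eta)$. Uniformly over the states (20), we obtain

$$\sum_s|U_s-V_s|\le1+O(\eta). \tag{21}$$

The implied constant may depend on $N$, $H$, $P$ and $\epsilon$, which are fixed.

*Step 2: an upper bound on the circulation.* Let $\Gamma$ be the loop of states $w(a,b)$ in which $(a,b)$ runs along the triangle

$$(a_0,a_0)\to(a_0,b_0)\to(b_0,b_0)\to(a_0,a_0).$$

Its length in the maximum norm is less than $3$. By the theorems of Rademacher and Fubini, almost every $\theta$ has the following property: at almost every point of $\Gamma+\theta$, the function $\Phi$ is differentiable and the sum in (16) is at most $R$. For such $\theta$, the integral of $\nabla\Phi$ around $\Gamma+\theta$ vanishes. Together with (21) and $\mu\le1$, this gives

$$\Big|\oint_{\Gamma+\theta}\sum_s\mu(w_s)V_s\,dw_s\Big|\le3\,[R+1+O(\eta)].$$

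By (17), $V$ is continuous on the non-decreasing states. Letting $\eta\to0$ bounds the circulation around $\Gamma$ itself by $3(R+1)$.

*Step 3: the value of the circulation.* Insert (17). A term in which neuron $s$ interacts with the frame depends on $w_s$ alone, and has zero circulation. Terms within a cluster vanish on $\Gamma$. There are $\min(k,N-k)$ pairs of neurons at distance $k$ with one neuron in each cluster. What remains is therefore the form

$$M\,[\mu(a)\varphi(a,b)\,da+\mu(b)\varphi(b,a)\,db].$$

It vanishes on the diagonal side of the triangle. The other two sides contribute

$$M\int_{a_0}^{b_0}\mu(x)\,[\varphi(x,a_0)+\varphi(x,b_0)]\,dx=M\,J(a_0,b_0),$$

where $J(a,b)=\int_a^b\int_a^b(v-x)\mu(x)P(v)\,dx\,dv$. Hence $M|J(a_0,b_0)|\le3(R+1)$. Taking the supremum over $a_0$ and $b_0$ proves (16).

Finally, if $\mu$ is proportional to $P$, the integrand of $J$ is antisymmetric in $x$ and $v$, so $J=0$. Conversely,

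$$\frac{\partial^2J}{\partial a\,\partial b}=(b-a)\,[\mu(b)P(a)-\mu(a)P(b)],$$

so $J\equiv0$ forces $\mu/P$ to be constant. ∎
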